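# A Speed Limit for Green Technology Adoption: The Carbon Price under a Declining Emission Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the competitive industry of Dammann and Ferrari (2024) when the emission cap declines along an announced path, permits cannot be banked, and climate damages are held fixed. Technology follows a nondegenerate diffusion that is unchanged by adoption. The gain from adoption increases with technology, and the profits and emissions of polluting firms decay as powers of the carbon price. We prove that equilibria exist. For every nonincreasing cap and at every date, their price equals, up to constant factors, an explicit functional of the past of the cap. This functional involves a critical rate: the death rate of firms plus the principal Dirichlet eigenvalue of the set of technology levels at which no carbon price induces investment. Under an exponentially declining cap, the price is bounded below this rate, grows as a power of time at it, and grows exponentially above it. Whenever the price diverges under a positive cap, we obtain its exact asymptotics, and an integral test decides whether the leading constant depends on the initial industry. In a case study with Brownian shocks, installation subsidies raise the critical rate, while taxes on polluting firms do not move it.

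## 1. Introduction

We determine how the carbon price of a competitive industry responds when the emission cap is tightened over time and firms can leave the regulation through an irreversible investment.

Emission caps are meant to fall. The cap of the European trading system, for instance, is lowered every year on an announced schedule. Dammann and Ferrari (2024) study a constant cap, in a stationary equilibrium with entry and exit in the tradition of Hopenhayn (1992) and Miao (2005). Their model has two notable features. First, free entry fixes the carbon price, so the cap affects the price only through the damage that emissions cause to production. Second, the investment threshold decreases to a *positive* limit $b_\infty$ as the price tends to infinity. A firm below $b_\infty$ would sooner produce nothing than pay for the clean technology. If the level of the cap does not set the price, and some firms cannot be priced into adoption, how fast can the cap fall, and what does the price do on the way?

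Several contributions treat neighbouring problems. Zhao (2003) and Moreno-Bromberg and Taschini (2011) study abatement investment with endogenous permit prices. Rozenberg et al. (2020) show that irreversibility can lead to the underuse of polluting capital during a transition; there, capital depreciates at an exogenous rate. Bouveret et al. (2020) and Aïd et al. (2021) construct time-dependent equilibria in mean-field games of optimal stopping, and the latter compute energy transitions numerically on a finite horizon. Aïd et al. (2026) design an allowance reserve in a stationary model. To our knowledge, the dependence of the price on the path of the cap has not been determined in a model with entry and optimally timed adoption.

We assume that technology follows the same nondegenerate diffusion before and after adoption, that the gain from adoption increases with technology, and that damages are fixed. At a high price $p$, the profits of a polluting firm are of order $p^{-a}$ and its emissions of order $p^{-1-a}$, as in the case study of Dammann and Ferrari. Let $\gamma^*$ be the Poisson death rate plus the principal Dirichlet eigenvalue of the technology process on $(0,b_\infty)$. Our main result, Theorem 4.4, states that every equilibrium under a nonincreasing cap $(E_t)$ satisfies
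$$
(1+p_t)^a\asymp\frac{w_0+\int_0^tw_s\,ds}{w_t},\qquad w_t:=\big(e^{\gamma^*t}E_t\big)^{a/(1+a)} .
$$
The constants do not depend on the date or on the path that the cap takes from its initial level. Although firms have perfect foresight, the order of magnitude of the price thus depends only on the past of the cap. If the cap stays positive and the price diverges, the ratio of the two sides converges. The limit is explicit and independent of the initial industry when $\int_0^\infty w_s\,ds=\infty$, and it depends on the initial industry otherwise. We do not prove that equilibria are unique, or that a bounded price converges.

The method has two parts. We first show that a high price path moves the investment threshold away from $b_\infty$ by an explicit average of future profits, with an error that is uniform over merely measurable paths. We then follow one statistic of the population, its integral against the principal eigenfunction. A correlation inequality and a bound on entry show that this statistic controls the whole population and the price.

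Several ingredients have precedents. Principal eigenvalues describe selection at a free boundary in Berestycki et al. (2021). Ekström and Janson (2016) connect prescribed survival curves with optimal stopping, Novikov (1981) estimates survival between moving boundaries, and Alvarez et al. (2023) linearize free boundaries in a mean-field game. We also use the nondegeneracy argument of Caffarelli (1977) and a correlation inequality of the type of Harris (1977).

Section 2 sets up the model and Section 3 treats the single firm. Section 4 contains the equilibrium results, Section 5 the case study, and Section 6 concludes. Proofs are in the appendices.

## 2. The Model

We follow Dammann and Ferrari (2024), with a constant investment cost and profit functions that do not depend on the cap. The technical conditions in Assumption A.1 hold throughout.

**Firms.** The technology of each firm in a continuum follows
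$$
dZ_s=\mu(Z_s)\,ds+\sigma(Z_s)\,dW_s,
$$
with generator $\mathcal L$ and hitting times $T_y$. A firm exits at $T_0$, dies at rate $\eta\ge0$ and discounts at rate $r>0$. We put $\beta=r+\eta$. At carbon price $p$, a polluting firm earns $\pi_1(z,p)$ and emits $e(z,p)$. Permits are sold with a reserve price $\underline p\geq0$. A *price path* is a measurable map $t\mapsto p_t\in[\underline p,\infty]$.

**Green Technology Adoption.** By paying $I>0$, a firm becomes carbon neutral and earns $\pi_2(z)$ from then on. Let $\Phi_2(z)=\mathbb E_z\int_0^{T_0}e^{-\beta s}\pi_2(Z_s)\,ds$ and $f=\beta I-\pi_2$. By the strong Markov property, the value of a polluting firm at date $t$ is $\Phi_2(z)-I+u(t,z)$, where
$$
u(t,z)=\sup_\tau\mathbb E_z\Big[\int_0^{\tau\wedge T_0}e^{-\beta s}\big(f(Z_s)+\pi_1(Z_s,p_{t+s})\big)ds+Ie^{-\beta T_0}\mathbf 1_{\{T_0\le\tau\}}\Big].\tag{2.1}
$$
Firms invest at the first optimal time. By Theorem 3.2 below, this time is $\tau_t=\inf\{s\ge0:Z_s\ge b_{t+s}\}$ for a threshold path $(b_t)$.

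**New Entrants.** An entrant pays $c_e$ and draws its technology from a law $\xi$. The expected benefit of entry is $V_t=\int(\Phi_2-I+u(t,\cdot))\,d\xi$. Entry is described by a locally finite measure $N$ on $[0,\infty)$.

**The Notion of Equilibria.** A *cap* is a nonincreasing function $E:[0,\infty)\to[0,\infty)$ with $E_0>0$. Permits are valid only at their date of issue. Given an initial measure $\nu_{0-}$, the measure of polluting firms at date $t$ is
$$
\nu_t=\nu_{0-}Q_{0,t}+\int_{[0,t]}\xi Q_{s,t}\,N(ds),\qquad Q_{s,t}g(z):=e^{-\eta(t-s)}\,\mathbb E_z\big[g(Z_{t-s});\,t-s<\tau_s\wedge T_0\big].\tag{2.2}
$$
We write $\langle\nu,g\rangle=\int g\,d\nu$ and $|\nu|=\langle\nu,1\rangle$.

**Definition 2.1.** An *equilibrium* is a price path and an entry measure such that

1. $V_t\le c_e$ for all $t$, with equality $N$-almost everywhere;
2. $\langle\nu_t,e(\cdot,p_t)\rangle\le E_t$ for all $t$, with equality whenever $p_t>\underline p$.

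## 3. The single-firm investment problem

The following standing assumption strengthens the single-crossing condition of Dammann and Ferrari.

**Assumption 3.1.** For each $p\in[\underline p,\infty]$, the function $\pi_2-\pi_1(\cdot,p)$ is nonnegative, strictly increasing, and eventually larger than $\beta I$.

Let $S'(z)=\exp(-\int_0^z2\mu/\sigma^2)$ and $m=2/(\sigma^2S')$ be the scale and speed densities. Let $\psi$ solve $\mathcal L\psi=\beta\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. For a constant price $p$, the optimal threshold $b(p)$ is the unique zero of
$$
\mathcal A(y,p):=I+\int_0^y\psi(z)\big(f(z)+\pi_1(z,p)\big)m(z)\,dz.\tag{3.1}
$$
This is Theorem 3.2 of Dammann and Ferrari (2024); we recall the verification in Appendix B. The function $b(\cdot)$ is continuous and strictly decreasing from $\bar b:=b(\underline p)$ to $b_\infty:=b(\infty)>0$, and $f(b_\infty)<0$.

Let $\lambda(y)>0$ be the principal Dirichlet eigenvalue of $-\mathcal L$ on $(0,y)$. At a constant price $p$ and without entry, the mass of polluting firms decays at the asymptotic rate
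$$
\Gamma(p):=\eta+\lambda(b(p)).
$$
This rate is continuous and strictly increasing in $p$. We call
$$
\gamma^*:=\Gamma(\infty)=\eta+\lambda(b_\infty)
$$
the *speed limit*. On $(0,\infty)\times(0,b_\infty)$ we define the finite measure
$$
J(ds,dz):=\frac{e^{-\beta s}\,\mathbb P_z(T_{b_\infty}\in ds,\ T_{b_\infty}<T_0)\,m(z)\,dz}{|f(b_\infty)|\,m(b_\infty)}.
$$
The next theorem is proved in Appendix B.

**Theorem 3.2.** *Fix $k\in(0,\gamma^*)$. There are constants $c,C>0$ and a bounded function $\omega$ with $\omega(0+)=0$ such that the following holds for every price path.*

*(i) The first optimal time in (2.1) is $\tau_t$, for a lower semicontinuous path $b_t\in[b_\infty,\bar b]$. Raising prices after date $t$ does not raise $u(t,\cdot)$ or $b_t$.*

*(ii) Let $d_t:=\int\pi_1(z,p_{t+s})\,J(ds,dz)$. If $\pi_1(z,p_{t+s})\le\varepsilon e^{ks}$ for all $s\ge0$ and $z\le\bar b$, then*
$$
|b_t-b_\infty-d_t|\le\varepsilon\,\omega(\varepsilon),\qquad d_t\le C\varepsilon,\qquad|d_{t+s}-d_t|\le C\varepsilon s^{1/4}\quad(0\le s\le1).
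$$

*(iii) If $\pi_1(z,p_s)\ge\varepsilon$ for all $s\in[t,t+1]$ and $z\in[b_\infty/2,b_\infty]$, then $b_t\ge b_\infty+c\varepsilon$.*

## 4. A Continuum of Firms and Market Equilibrium

Let $V(p)$ be the benefit of entry at the constant price $p$. From now on we also impose the following.

**Assumption 4.1.**

(i) $V(\infty)<c_e<V(\underline p)$ and $\nu_{0-}((0,b_\infty))>0$.

(ii) There is $a>0$ such that, with $\theta:=a/(1+a)$,
$$
e(z,p)\le C(1+p)^{-1-a}\quad\text{and}\quad\pi_1(z,p)\le C\,e(z,p)^\theta\qquad\text{for }z\le\bar b .
$$
As $p\to\infty$, $p^a\pi_1(z,p)\to\bar\pi(z)>0$ and $p^{1+a}e(z,p)\to\bar e(z)>0$, locally uniformly in $z>0$.

The exponents in (ii) differ by one because, for a firm that optimizes its output, emissions are proportional to $-\partial_p\pi_1$. The function $V$ is continuous, and strictly decreasing wherever it exceeds $V(\infty)$. Hence $V(p^*)=c_e$ has a unique solution $p^*\in(\underline p,\infty)$. This is the stationary carbon price of Dammann and Ferrari. All results of this section are proved in Appendix C.

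**Proposition 4.2.** *For every cap there exists an equilibrium.*

**Balanced Paths.** For $E_t=E_0e^{-\gamma t}$ with $\gamma\ge0$, call an equilibrium *balanced* if its price is constant, $\nu_t=e^{-\gamma t}\nu_{0-}$, and $N(dt)=ne^{-\gamma t}dt$. Here the initial measure is part of the solution. Put $\gamma_*:=\Gamma(p^*)<\gamma^*$.

**Proposition 4.3.** *A balanced equilibrium exists if and only if $\gamma<\gamma^*$, and it is then unique. If $\gamma<\gamma_*$, its price is $p_\gamma=p^*$ and there is entry. If $\gamma_*\le\gamma<\gamma^*$, its price is $p_\gamma=\Gamma^{-1}(\gamma)$ and there is no entry.*

Along balanced paths, a slow decline is absorbed entirely by reduced entry. Once entry has stopped, the price must rise to speed up adoption, and this second margin is exhausted at $\gamma^*$.

**The Carbon Price along an Arbitrary Cap.** For a cap $E$, define
$$
w_t:=\big(e^{\gamma^*t}E_t\big)^\theta,\qquad\Lambda_t:=\frac{w_0+\int_0^tw_s\,ds}{w_t},
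$$
and let
$$
K^*:=\theta\,|\lambda'(b_\infty)|\;\frac{\int_0^{b_\infty}\psi\,\bar\pi\,m\,dz}{\psi(b_\infty)\,|f(b_\infty)|\,m(b_\infty)}.\tag{4.1}
$$
The following is our main result.

**Theorem 4.4.** *Let Assumptions 3.1, 4.1 and A.1 hold.*

*(i) There is a constant $C$, depending only on the primitives, $\nu_{0-}$ and $E_0$, such that for every cap and every equilibrium*
$$
C^{-1}\Lambda_t\le(1+p_t)^a\le C\Lambda_t\qquad\text{whenever }E_t>0 .
$$

*(ii) Suppose that $E_t>0$ for all $t$ and $\Lambda_t\to\infty$. Then, in every equilibrium, entry stops in finite time and $p_t^a/\Lambda_t$ converges to some $K\in(0,\infty)$.*

- *If $\int_0^\infty w_t\,dt=\infty$, then $K=K^*$. In particular, $K$ does not depend on the cap, $\nu_{0-}$, $\xi$ or $c_e$.*
- *If $\int_0^\infty w_t\,dt<\infty$, then $K$ depends on the initial industry: for a fixed cap, $K\to\infty$ when $\nu_{0-}$ is multiplied by a factor tending to infinity.*

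The formula has a simple rationale. Let $X_t$ be the mass of firms below $b_\infty$, suitably weighted and multiplied by $e^{\gamma^*t}$. Market clearing makes $p_t^a$ proportional to $X_t^\theta/w_t$. The remaining profits of polluting firms, of order $p_t^{-a}$, keep the threshold above $b_\infty$ by the same order. This slows adoption, so that $\dot X_t/X_t$ is proportional to $w_t/X_t^\theta$. Hence $X_t^\theta$ grows like $\int_0^tw_s\,ds$.

**Corollary 4.5.** *In any equilibrium, the price is bounded if and only if there are $c>0$ and $\gamma<\gamma^*$ such that*
$$
E_t\ge c\,e^{-\gamma(t-s)}E_s\qquad\text{for all }s\le t.\tag{4.2}
$$
*For $E_t=E_0e^{-\gamma t}$, every equilibrium behaves as follows as $t\to\infty$.*

1. *If $\gamma<\gamma^*$, the price is bounded and $\liminf p_t\le p_\gamma\le\limsup p_t$.*
2. *If $\gamma=\gamma^*$, then $p_t\sim(K^*t)^{1/a}$.*
3. *If $\gamma>\gamma^*$, then $e^{-(\gamma-\gamma^*)t/(1+a)}p_t$ has a positive finite limit.*

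**Remark 4.6.** Theorem 4.4(i) also covers net-zero targets. If the cap falls linearly to zero at date $t_0$, then $1+p_t$ is of order $(t_0-t)^{-1/(1+a)}$ as $t\uparrow t_0$.

## 5. A Case Study with Arithmetic Brownian Motions as Technology Shocks

Let $\mu$ and $\sigma$ be constant. In our notation, the AK specification of Dammann and Ferrari (2024, Section 5) reads
$$
\pi_1=(1-\mathsf t_1)(1-\theta)x^a,\qquad e=\ell x^{1+a},\qquad x:=\frac{\theta Az}{r_1+p\ell Az},\qquad\pi_2=(1-\mathsf t_2)(1-\theta)\Big(\frac{\theta Az}{r_2}\Big)^a.
$$
Here $1-\theta$ is their demand parameter, $A$ is productivity including the fixed damage factor, and $\ell$ is the emission intensity. The tax rates of polluting and green firms are $\mathsf t_1\ge\mathsf t_2$, and $r_i$ is the depreciation rate plus $r/(1-\mathsf t_i)$. The cost $I$ is net of subsidies.

We suppose that $\underline p>0$ or $\mathsf t_1>\mathsf t_2$, and consider only parameters for which Assumption 4.1(i) holds. Appendix D verifies the other assumptions. We have
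$$
\Gamma(p)=\eta+\frac{\mu^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{2\,b(p)^2}.
$$
Dammann and Ferrari take $\mu=0.02$, $\sigma=0.15$ and $\eta=0.04$, and report $b(p^*)=32.78$. These values give $\gamma_*\approx4.9\%$. They are illustrative only: the spectral gap is then about $3\cdot10^{-4}$, so long-run limits should be expected to set in slowly.

For $\mu=0$ and $a=1$, write $\pi_2(z)=\alpha_2z$ and $\varkappa=\sqrt{2\beta}/\sigma$. Then (3.1) and (4.1) give
$$
b_\infty-\frac{\tanh(\varkappa b_\infty)}{\varkappa}=\frac{\beta I}{\alpha_2},\qquad K^*=\frac{\pi^2\sigma^2(1-\mathsf t_1)\tanh(\varkappa b_\infty/2)}{8\,\ell\,\alpha_2\,b_\infty^3\tanh(\varkappa b_\infty)} .
$$
At the speed limit, the price then grows linearly with asymptotic slope $K^*$.

**Sensitivity with respect to the Tax Rates.** Since $\beta\int_0^y\psi m=\psi'(y)/S'(y)-1$, equation (3.1) shows that
$$
b_\infty<y\quad\Longleftrightarrow\quad I<\mathcal I(y):=\frac{S'(y)}{\psi'(y)}\int_0^y\psi\,\pi_2\,m\,dz.\tag{5.1}
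$$
The profit $\pi_1$ does not appear here. The tax on polluting firms therefore has no effect on the speed limit. A tax cut for green firms raises $\pi_2$, lowers $b_\infty$ and raises $\gamma^*$.

**Sensitivity with respect to the Investment Subsidy.** Let the cap decline at a rate $\gamma>\eta+\mu^2/(2\sigma^2)$, and put
$$
y_\gamma=\frac{\pi\sigma^2}{\sqrt{2\sigma^2(\gamma-\eta)-\mu^2}}.
$$
By Corollary 4.5 and (5.1), the price is bounded exactly when the subsidy brings the investment cost below $\mathcal I(y_\gamma)$.

The effect of a subsidy on the balanced price changes sign at $\gamma_*$. For $\gamma<\gamma_*$, a small subsidy raises the benefit of entry and hence the price, as Dammann and Ferrari observe numerically for $\gamma=0$. For $\gamma_*<\gamma<\gamma^*$, the threshold must equal $y_\gamma$. A small subsidy then leaves the threshold unchanged and, by (3.1), lowers the price.

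## 6. Conclusion

Under our assumptions, an industry can be decarbonized at a bounded carbon price only at rates below $\gamma^*$, in the sense of (4.2). This limit is set by the firms that no price can move to invest, which leave the polluting sector only through shocks and death. For an arbitrary declining cap, Theorem 4.4 gives the order of the price at every date, and its exact asymptotics when it diverges in the long run. We leave open whether the price converges when $\gamma_*<\gamma<\gamma^*$, and how banking of permits changes the formula.

## Appendix A. Technical Assumptions

**Assumption A.1.**

(i) $\mu\in C^1(\mathbb R)$ and $\sigma\in C^2(\mathbb R)$ are Lipschitz, and $\sigma>0$.

(ii) $\pi_2$ is continuous and $\Phi_2$ is locally bounded. The functions $\pi_1,e\ge0$ are continuous on $[0,\infty)\times[\underline p,\infty]$, vanish at $p=\infty$, and are strictly decreasing in $p$ for $z>0$.

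(iii) $\xi$ and $\nu_{0-}$ are finite atomless measures on $(0,\infty)$, and $\xi$ has compact support.

Let $\phi_\delta\ge0$ be the principal eigenfunction on $(0,b_\infty+\delta)$, extended by zero and normalized by $\int\phi_\delta^2m=1$. Put $\phi=\phi_0$. We use the following standard facts for $y=b_\infty+\delta\in[b_\infty,\bar b]$. They come from regular Sturm–Liouville theory and the theory of linear diffusions (see Borodin and Salminen, 2015, Chapter II).

**(F1)** The function $\lambda$ is $C^1$ with $\lambda'<0$, and $\|\phi_\delta-\phi\|_\infty\le C\delta$. Also $\phi'(0+)>0$.

**(F2)** The process killed outside $(0,y)$ has a symmetric density $P^y_s(z,z')$ with respect to $m(z')dz'$, and $e^{\lambda(y)s}P_s^y(z,z')\to\phi_\delta(z)\phi_\delta(z')$ uniformly as $s\to\infty$. Hence $\sup_{0<z<y}\mathbb E_ze^{c(T_0\wedge T_y)}<\infty$ for $c<\lambda(y)$. Moreover,
$$
\mathbb P_z(T_y\in ds,\,T_y<T_0)=-\frac{\partial_{z'}P_s^y(z,y)}{S'(y)}\,ds,\qquad\mathbb E_z[e^{-\beta T_y};T_y<T_0]=\frac{\psi(z)}{\psi(y)}.
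$$

**(F3)** Starting from $z\in(0,y)$, the expectation of $T_0\wedge T_y$, and that of the local time at any level up to this time, are at most $C\min(z,y-z)$. Also $\mathbb P_z(T_0<T_y)\le C(y-z)$.

Polluting firms never leave $[0,\bar b]$. When studying their paths, we may therefore modify the coefficients away from this interval so that $Z$ is a smooth increasing function of a Brownian motion with bounded drift. Girsanov's theorem then applies on bounded time intervals.

## Appendix B. Single-firm optimal investment problem

For a constant price $p$, the function $f+\pi_1(\cdot,p)$ is strictly decreasing and eventually negative. Since $+\infty$ is a natural boundary, $\int_0^\infty\psi m=\infty$. Thus $\mathcal A(\cdot,p)$ has a unique zero $b(p)$, and $f+\pi_1(\cdot,p)<0$ on $[b(p),\infty)$. Set
$$
u^p(z)=\psi(z)\int_z^{b(p)}\mathcal A(y,p)\,\frac{S'(y)}{\psi(y)^2}\,dy\quad\text{for }0<z<b(p),
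$$
and $u^p=0$ on $[b(p),\infty)$. This function is $C^1$ and tends to $I$ at zero. On $(0,b(p))$ it is positive and solves $(\mathcal L-\beta)u^p+f+\pi_1=0$. Itô's formula identifies it with the value (2.1).

### B.1. Proof of Theorem 3.2

For every price path, $u^\infty\le u\le u^{\underline p}$, so we may force stopping on $[\bar b,\infty)$. Let $M=\max_{[0,\bar b]}\pi_1(\cdot,\underline p)$. It is convenient to replace $\pi_1(z,p_t)$ by a general *flow* $q(t,z)\in[0,M]$, measurable in $t$ and continuous in $z\in[0,\bar b]$.

The resulting value $u$ is continuous in $t$, uniformly in $z$, by continuity of translations in $L^1$. It is continuous in $z$ because paths and exit times depend continuously on the starting point. Hence the first entry time into $\{u=0\}$ is the first optimal time, and the dynamic programming principle holds (Peskir and Shiryaev, 2006, Chapter I).

Itô's formula then gives a *comparison principle*. Let $g\geq0$ be $C^1$, with bounded piecewise continuous $g_{zz}$, and satisfy $(\partial_t+\mathcal L-\beta)g+f+q\le0$ in a cylinder. If $g\ge u$ on the terminal and lateral boundary, then $g\geq u$ in the cylinder.

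**Proof of (i).** Monotonicity of $u$ in the price path is clear. With $D=\pi_2-\pi_1\ge0$,
$$
u(t,z)=I-\inf_\tau\mathbb E_z\Big[\int_0^{\tau\wedge T_0}e^{-\beta s}D(Z_s,p_{t+s})\,ds+Ie^{-\beta\tau}\mathbf 1_{\{\tau<T_0\}}\Big].
$$
Let $Z'$ start from $z'<z$ and be driven by the same Brownian motion, so that $Z'\le Z$. Using for $Z'$ the first optimal time $\tau$ of $Z$, we get
$$
u(t,z')-u(t,z)\ge\mathbb E\int_0^{\tau\wedge T_0'}e^{-\beta s}\min_p\big(D(Z_s,p)-D(Z'_s,p)\big)\,ds\ge0.\tag{B.1}
$$
The minimum is positive when $Z_s>Z_s'$. Thus the closed set $\{u=0\}$ has the form $\{z\ge b_t\}$, which proves (i).

**Proof of (ii).** Take $t=0$ and any flow with $q(s,z)\le\varepsilon e^{ks}$, and define $d_s$ with $q$ in place of $\pi_1$. Within this proof, write $b=b_\infty$, $f_0=-f(b)$ and $T=T_0\wedge T_b$. Note that $f\le-f_0$ on $[b,\infty)$.

*Step 1: nondegeneracy.* There is $c_0>0$ with the following property. Let $0<\varrho\le1$ and $z_0\ge b+\varrho$. If $q\le f_0/2$ and $u\le c_0\varrho^2$ on $[0,\varrho^2]\times[z_0-\varrho,z_0+\varrho]$, then $u(0,z_0)=0$. Indeed, for small $c_0$ the comparison principle applies to $g=c_0((z-z_0)^2+s)$.

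*Step 2: a first bound.* Let $c_1=f_0/(4\max_{[0,\bar b]}\sigma^2)$. Define $\chi(z)=c_2\,\mathbb E_z\int_0^Te^{(k-\beta)s}ds$ on $[0,b]$ and $\chi=0$ above $b$. It is finite by (F2), and we choose $c_2>0$ so that $\chi'(b-)=-2c_1$. Then
$$
\bar u_\delta(z):=u^\infty(z)+\delta\chi(z)+c_1\big((b+\delta-(z\vee b))^+\big)^2
$$
is $C^1$. Consider $(k\delta\partial_\delta+\mathcal L-\beta)\bar u_\delta+f$. It equals $-c_2\delta+O(\delta^2)$ on $(0,b)$, is at most $-3f_0/4+O(\delta)$ on $(b,b+\delta)$, and is at most $-f_0$ beyond. So it is at most $-c_2\delta/2$ for all $\delta\le\delta_0$, where $\delta_0\in(0,1]$ is fixed.

Suppose first that $q\le\varepsilon_1e^{ks}$. For $s\le1$,
$$
0\le u(s,\cdot)-u^\infty\le\int_0^\infty e^{-\beta h}\min\big(M,\varepsilon_1e^{k(1+h)}\big)\,dh,
$$
and the right side tends to zero with $\varepsilon_1$. Fix $\varepsilon_1\le c_2\delta_0/2$ small enough. Then Step 1 with $\varrho=\delta_0/2$ gives $u(0,\cdot)=0$ above $b+\delta_0/2$, while $u(0,\cdot)\le u^\infty+c_1\delta_0^2/4$ everywhere. Hence $u(0,\cdot)\le\bar u_{\delta_0}$.

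Now let $0<\varepsilon\le\varepsilon_1$ and define $H$ by $\varepsilon e^{kH}=\varepsilon_1$. The preceding paragraph gives $u(H,\cdot)\le\bar u_{\delta_0}$. With $\delta(s)=\delta_0e^{k(s-H)}$ we have $q\le c_2\delta(s)/2$, so comparison yields $u(s,\cdot)\le\bar u_{\delta(s)}$ on $[0,H]$. Since $u$ is bounded and vanishes above $\bar b$, it follows for all $\varepsilon$ and $s$ that
$$
u(s,z)=0\ \text{ for }z\ge b+C\varepsilon e^{ks},\qquad\sup_{z\ge b}u(s,z)\le C\min(1,\varepsilon e^{ks})^2.\tag{B.2}
$$

*Step 3: the linear response.* Let $R(s,z)=\mathbb E_z\int_0^Te^{-\beta h}q(s+h,Z_h)\,dh$ for $z\le b$, and $R=0$ above $b$. By (F2), $R\le C\varepsilon$ for $s\le2$. The function $R$ solves $(\partial_s+\mathcal L-\beta)R=-q$ on $(0,b)$ with zero lateral data.

Put $\rho_s=-R_z(s,b-)$. The local $W^{1,2}_6$ estimate and the parabolic Sobolev embedding (Ladyzhenskaya et al., 1968, Chapter IV and Lemma II.3.3) give
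$$
0\le\rho_s\le C\varepsilon,\qquad|\rho_s-\rho_0|\le C\varepsilon s^{1/4}\qquad(s\le1).
$$
Writing $R$ in terms of $P^b_h$ and using (F2), we find $\rho_s=2f_0d_s/\sigma(b)^2$. Differentiation under the integral is justified by Scheffé's lemma: the kernels $e^{(k-\beta)h}P_h^b(z,\cdot)/(b-z)$ converge pointwise as $z\uparrow b$, and their total masses converge to that of the limit by the Green function formula. This proves the last two claims of (ii).

No firm stops in $(0,b)$. Therefore, for $z<b$,
$$
(u-u^\infty-R)(s,z)=\mathbb E_z\big[e^{-\beta T_b}u(s+T_b,b);\,T_b<T_0\big].
$$
Let $\alpha=\min(2,\gamma^*/k)>1$. By (B.2), $u(s,z)\le C\varepsilon^\alpha e^{\gamma^*s}$ for $z\geq b$. As $\gamma^*-\beta<\lambda(b)$, (F2) yields
$$
0\le u-u^\infty-R\le C\varepsilon^\alpha\qquad\text{on }[0,1]\times[0,\bar b].\tag{B.3}
$$

*Step 4: the value near $b$.* Let
$$
U(z)=\frac{f_0}{\sigma(b)^2}\big((b+d_0-(z\vee b))^+\big)^2,\qquad\Delta=\varepsilon^{(\alpha-1)/2}.
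$$
We claim that, uniformly over flows as $\varepsilon\to0$,
$$
u(s_0,z)=U(z)+o(\varepsilon^2)\qquad\text{for }s_0\le\Delta,\ z\ge b.\tag{B.4}
$$
We may assume that $q$ is smooth. Indeed, mollification preserves its bounds up to a factor, and $u$ and $d_0$ pass to the limit by dominated convergence.

By (B.2), we can choose $b'=b+C\varepsilon\ge b+d_0$ with $u=0$ on $[0,1]\times[b',\infty)$. It suffices to treat $z\in[b,b']$. Put $g=u^\infty+R+U\geq0$. Its derivative $g_z$ jumps only at $b$, by $\rho_s-\rho_0$. The function $G=(\partial_s+\mathcal L-\beta)g+f+q$ is $O(\varepsilon^2)$ on $(0,b)$, is $o(1)$ on $(b,b+d_0)$, and is nonpositive on $(b+d_0,b')$.

Let $\vartheta=\Delta\wedge T_0\wedge T_{b'}$, and let $L^b$ be the local time at $b$. Dynamic programming and the Itô–Tanaka formula (Peskir, 2005) give
$$
\begin{aligned}
u(s_0,z)-U(z)=\sup_\tau\mathbb E_z\Big[&\int_0^{\tau\wedge\vartheta}e^{-\beta s}\Big(G\,ds+\tfrac12(\rho_{s_0+s}-\rho_0)\,dL_s^b\Big)\\
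&+e^{-\beta\vartheta}(u-g)\mathbf 1_{\{\vartheta\le\tau\}}-e^{-\beta\tau}g\,\mathbf 1_{\{\tau<\vartheta\}}\Big],
\end{aligned}
$$
where functions are evaluated along $(s_0+s,Z_s)$.

By (F3), $\mathbb E\vartheta$ and $\mathbb EL^b_\vartheta$ are $O(\varepsilon)$, and the expected time spent in $(b,b')$ is $O(\varepsilon^2)$. Hence the integral of $|G|$ below $b+d_0$ contributes $o(\varepsilon^2)$, and the local time contributes $O(\varepsilon^2\Delta^{1/4})$. The function $u-g$ vanishes at $b'$ and is $O(\varepsilon^\alpha)$ by (B.3). Since $\mathbb P_z(Z_\vartheta\ne b')\le C\varepsilon/\Delta$, it contributes $O(\varepsilon^2\Delta)$. The remaining terms are nonpositive, and they vanish when $\tau$ is the first entry time into $[b+d_0,\infty)$. This proves (B.4).

By (B.4), $u(0,z)>0$ for $z<b+d_0-o(\varepsilon)$. By (B.4) and Step 1 with a suitable $\varrho=o(\varepsilon)$, $u(0,z)=0$ for $z\ge b+d_0+\varrho$. This proves the first claim of (ii). The function $\omega$ is bounded by (B.2).

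**Proof of (iii).** Take $t=0$ and a nonzero continuous function $\zeta$ with values in $[0,1]$ and support in $[b_\infty/2,b_\infty]$. For $\varepsilon'\le\varepsilon$, the given flow dominates $\varepsilon'\zeta(z)\mathbf 1_{\{s\le1\}}$. For the latter flow, $d_0=c'\varepsilon'$ with $c'>0$. By Step 4 and monotonicity, $b_0\ge b_\infty+c'\varepsilon'/2$ if $\varepsilon'$ is at most a fixed $\varepsilon_2$. Choose $\varepsilon'=\varepsilon\wedge\varepsilon_2$ and recall that $\varepsilon\le M$. ∎

## Appendix C. Proofs of the results of Section 4

In Sections C.1 and C.2, the constants $c,C>0$ depend only on the primitives, $\nu_{0-}$ and $E_0$. We put $k=\theta\gamma^*$ and
$$
Y_t=\langle\nu_t,\phi\rangle,\qquad X_t=e^{\gamma^*t}Y_t,\qquad\varepsilon_t=(E_t/Y_t)^\theta=w_t/X_t^\theta .
$$
If $b_s\ge b_\infty+\delta$ on $[t,t']$, then
$$
Q_{t,t'}\phi_\delta\ge e^{-(\eta+\lambda(b_\infty+\delta))(t'-t)}\phi_\delta.\tag{C.1}
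$$
The reverse inequality holds if $b_s\le b_\infty+\delta$ on $[t,t']$. Taking $\delta=0$ shows that $X$ is nondecreasing, with $X_0\ge\langle\nu_{0-},\phi\rangle>0$. As the cap is nonincreasing,
$$
w_{t+s}\le e^{ks}w_t,\qquad\varepsilon_{t+s}\le e^{ks}\varepsilon_t.\tag{C.2}
$$

### C.1. Estimates on the population

**Lemma C.1.** *Suppose that $V_s\ge c_e$ for $N$-almost every $s$ and that emissions never exceed the cap. Then $N([t,t+1])\le CE_t$.*

*Proof.* An entrant's investment rule is also feasible at the price $p=\infty$. Hence, for $N$-almost every $s$,
$$
0<c_e-V(\infty)\le\int_s^\infty e^{-r(s'-s)}\langle\xi Q_{s,s'},\pi_1(\cdot,p_{s'})\rangle\,ds'.\tag{C.3}
$$
Let $n=N([t,t+1])$. At any date after $t$, the firms that enter during $[t,t+1]$ have mass at most $n$ and emit at most $E_t$. Since $\pi_1\le Ce^\theta$, Hölder's inequality bounds their total profit flow by $Cn^{1-\theta}E_t^\theta$. Integrating (C.3) against $N$ over $[t,t+1]$ gives $n\le Cn^{1-\theta}E_t^\theta$. ∎

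**Lemma C.2.** *For each $h>0$ there is $C_h$ such that $Q_{t,t+h}1\le C_h\,Q_{t,t+h}\phi$ for all $t$ and all price paths.*

*Proof.* Let $y=b_\infty/2$. For $z\le y$, (F3) gives $Q_{t,t+h}1(z)\le Cz/h\le C_h\phi(z)$, and (C.1) applies.

For $y<z<\bar b$, let $\hat Z$ be the process stopped at $y$, and consider the events
$$
F=\{\hat Z_s<b_{t+s}\text{ for all }s\le h\},\qquad F'=\{\hat Z_h=y\}.
$$
We claim that $\mathbb P_z(F\cap F')\ge\mathbb P_z(F)\,\mathbb P_z(F')$. Conditioning on $\hat Z_s$ lying below a level lowers its law in the stochastic order, and the transition kernel of $\hat Z$ preserves this order. By induction, the inequality holds when $F$ is replaced by upper bounds at finitely many dates. A decreasing limit extends it to $\{\hat Z\le g\text{ on }[0,h]\}$ for continuous $g$. Since the threshold is lower semicontinuous, $F$ is an increasing union of such events, and the claim follows.

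Now $\mathbb P_z(F')\ge c_h>0$ and $Q_{t,t+h}1(z)\le\mathbb P_z(F)$. On $F\cap F'$, the firm reaches $y$ by age $h$ without having invested. The strong Markov property and (C.1) give $Q_{t,t+h}\phi(z)\ge e^{-\gamma^*h}\phi(y)\,\mathbb P_z(F\cap F')$. ∎

**Lemma C.3.** *In every equilibrium and for all $t$,*
$$
E_t\le CY_t,\qquad|\nu_t|\le CY_t,\qquad X_{t+1}\le CX_t,\qquad c\,\varepsilon_t\le(1+p_t)^{-a}\le C\varepsilon_t .
$$

*Proof.* For $t\ge1$, Lemma C.2 gives
$$
|\nu_t|\le CY_t+N((t-1,t]).\tag{C.4}
$$
The right side of (C.3) is at most $Mh+(M/r)\,|\xi Q_{s,s+h}|$. For a small fixed $h\le1$, it follows that $|\xi Q_{s,s+h}|\ge c$ at $N$-almost every $s$. By Lemma C.2 and (C.1), $\langle\xi Q_{s,s'},\phi\rangle\ge c$ for $s'\in[s+1,s+2]$. Thus $N((t-1,t])\le CY_{t+1}$, and (C.4) gives $|\nu_t|\le CY_{t+1}$.

Choose $H$ with $V(\underline p)-Me^{-\beta H}/\beta>c_e$. The price cannot equal $\underline p$ throughout an interval of length $H$, since entry at its start would be strictly profitable. So, for $t\ge H+2$, the cap binds at some $s\in[t-H-1,t-1]$, and
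$$
E_t\le E_s\le C|\nu_s|\le CY_{s+1}\le CY_t .
$$
For $t\le H+2$, the first claim follows from $X_t\ge\langle\nu_{0-},\phi\rangle$.

For $t\geq1$, (C.4) and Lemma C.1 now give $|\nu_t|\le CY_t+CE_{t-1}\le CY_t$. For $t\le1$ we use $|\nu_t|\le|\nu_{0-}|+CE_0$. The third claim follows from $|\nu_{t+1}|\le|\nu_t|+CE_t$.

Since $\phi(0)=0$ and $|\nu_t|\le CY_t$, there is a fixed $z_1>0$ with $\nu_t([z_1,b_\infty])\ge cY_t$. On this interval $e\ge c(1+p)^{-1-a}$, so $E_t\ge c(1+p_t)^{-1-a}Y_t$. Conversely, $E_t\le C(1+p_t)^{-1-a}Y_t$. This follows from market clearing if $p_t>\underline p$, and from the first claim if $p_t=\underline p$. Raising both bounds to the power $\theta$ proves the last claim. ∎

By Lemma C.3 and (C.2), $\varepsilon_t\le C$, and Theorem 3.2(ii) applies at every date $t$ with $\varepsilon=C\varepsilon_t$.

### C.2. Proof of Theorem 4.4

**Proof of (i).** By Lemma C.3, it suffices to show that $X_t^\theta$ is comparable to $w_0+\int_0^tw$.

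*Step 1: upper bound.* By Theorem 3.2(ii), $b_s\le b_\infty+\delta$ on $[t,t+1]$, with $\delta=\min(C\varepsilon_t,\bar b-b_\infty)$. Entry during this interval is at most $CE_t\le C\varepsilon_tY_t$. The reverse of (C.1), together with (F1) and Lemma C.3, gives $X_{t+1}\le(1+C\varepsilon_t)X_t$. Hence $X_{t+1}^\theta-X_t^\theta\le Cw_t$. Integrating in $t$ and using monotonicity, we obtain
$$
X_t^\theta\le X_1^\theta+C\int_0^tw\le C\Big(w_0+\int_0^tw\Big).
$$

*Step 2: lower bound.* Let $H\geq1$. By (C.2), $\varepsilon_s\ge e^{-k(H+1)}\varepsilon_{t+H+1}$ on $[t,t+H+1]$. By Lemma C.3, $\pi_1(\cdot,p_s)\ge c\varepsilon_s$ on $[b_\infty/2,b_\infty]$. Theorem 3.2(iii) then gives $b_s\ge b_\infty+\delta$ on $[t,t+H]$, where $\delta=c'e^{-k(H+1)}\varepsilon_{t+H+1}$ and $c'>0$ is any sufficiently small constant. From (C.1), (F1) and Lemma C.3,
$$
(1+C\delta)X_{t+H}\ge(1-C\delta)\,e^{c\delta H}X_t,
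$$
with $c$ and $C$ independent of $H$. Take $c'$ so small that $C\delta\le1/2$, and fix $H$ with $cH\ge3C+1$. Then $X_{t+H}\ge e^\delta X_t$. Since $X_{t+H+1}\le CX_t$ for this fixed $H$,
$$
X_{t+H}^\theta-X_t^\theta\ge c\,w_{t+H+1}.
$$
Integration gives $HX_t^\theta\ge c\int_{H+1}^{t+1}w$ for $t\ge H$. Finally, $w_0+\int_0^{H+1}w\le CX_0^\theta$. This proves (i).

**Proof of (ii).** By (i), $p_t\to\infty$ and $\varepsilon_t\to0$. Thus $V_t\to V(\infty)<c_e$, and entry stops. Moreover $b_t\to b_\infty$, and Step 1 gives $X_{t+s}/X_t\to1$ locally uniformly in $s$.

*Step 3: the limiting profile.* Fix $H$. For large $t$, the measure $\nu_t$ has two parts. The first consists of the firms that stayed in $(0,b_\infty)$ during $[t-H,t]$. By (F2) and Lemma C.3, it differs from $e^{-\gamma^*H}Y_{t-H}\,\phi m\,dz$ by at most $o_H(1)\,e^{-\gamma^*H}Y_{t-H}$ in total variation, where $o_H(1)\to0$ as $H\to\infty$.

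The second part consists of firms whose maximum over this period lies in $[b_\infty,b_\infty+o(1)]$. The maximum of a Brownian motion has a bounded density. By Girsanov's theorem, this part therefore has mass $o(|\nu_{t-H}|)$ as $t\to\infty$.

Since $e^{-\gamma^*H}Y_{t-H}/Y_t\to1$, letting $t\to\infty$ and then $H\to\infty$ gives
$$
\nu_t/Y_t\to\phi\,m\,dz\quad\text{in total variation}.\tag{C.5}
$$
Market clearing and Assumption 4.1(ii) now give $p_t^{1+a}E_t/Y_t\to\bar c:=\int\bar e\,\phi\,m\,dz$. That is,
$$
p_t^a\sim(\bar cX_t)^\theta/w_t.\tag{C.6}
$$
If $\int_0^\infty w<\infty$, then $X_t$ increases to a finite limit $X_\infty\ge\langle\nu_{0-},\phi\rangle$. Hence $K=(\bar cX_\infty)^\theta/(w_0+\int_0^\infty w)$, which proves the claims in this case.

*Step 4: the growth of $X$.* We have $\int\phi(\phi_\delta-\phi)m=-\frac12\int(\phi_\delta-\phi)^2m=O(\delta^2)$. Together with (C.5) and (F1), this gives
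$$
\langle\nu_s,\phi_\delta\rangle=Y_s\,(1+o(\varepsilon_t)),\qquad\text{uniformly in }s\in[t,t+1]\text{ and }0\le\delta\le C\varepsilon_t .
$$
Split $[t,t+1]$ into $n$ equal intervals. On each of them, apply (C.1) with $\delta=\inf(b_s-b_\infty)$ and its reverse with $\delta=\sup(b_s-b_\infty)$. By Theorem 3.2(ii), both values are within $C\varepsilon_tn^{-1/4}+o(\varepsilon_t)$ of $d_s$ throughout that interval. Summing, and letting $t\to\infty$ and then $n\to\infty$, we obtain
$$
\log\frac{X_{t+1}}{X_t}=|\lambda'(b_\infty)|\int_t^{t+1}d_s\,ds+o(\varepsilon_t).\tag{C.7}
$$

*Step 5: the constant.* Suppose that $\int_0^\infty w=\infty$. For fixed $(s,z)$, (C.6) gives
$$
\pi_1(z,p_{t+s})\sim\bar\pi(z)\,w_{t+s}/(\bar cX_t)^\theta,
$$
and both sides are at most $C\varepsilon_te^{ks}$. By (F2), $\int(1+s)e^{ks}dJ<\infty$. Dominated convergence yields
$$
d_t=(\bar cX_t)^{-\theta}\int\bar\pi(z)\,w_{t+s}\,J(ds,dz)+o(\varepsilon_t).
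$$
Inserting this into (C.7), we get
$$
(\bar cX_{t+1})^\theta-(\bar cX_t)^\theta=\theta|\lambda'(b_\infty)|\int_t^{t+1}\!\!\int\bar\pi(z)\,w_{t'+s}\,J(ds,dz)\,dt'+o(w_t).
$$
We sum over $t=0,\dots,n-1$. By (C.2),
$$
\sum_{t<n}w_t\le C\Big(w_0+\int_0^nw\Big),\qquad\Big|\int_0^n(w_{t+s}-w_t)\,dt\Big|\le se^{ks}(w_0+w_n).
$$
Since $\int_0^nw\to\infty$ and $\Lambda_n\to\infty$, we have $w_0+w_n=o(\int_0^nw)$. Therefore
$$
(\bar cX_n)^\theta\sim\theta|\lambda'(b_\infty)|\Big(\int\bar\pi\,dJ\Big)\int_0^nw=K^*\int_0^nw,
$$
where the equality is the last formula of (F2). Both sides change by a factor $1+o(1)$ between consecutive integers. By (C.6), $p_t^a/\Lambda_t\to K^*$. ∎

### C.3. Proof of Proposition 4.2

*Step 1: the correspondence.* Let $\mathcal Y$ be the set of probability kernels $t\mapsto\mathsf p_t$ on $[\underline p,\infty]$, with the weak topology of the measures $e^{-t}dt\,\mathsf p_t(dp)$. Let $\mathcal N$ be the product, over integers $j\ge0$, of the sets of measures $N_j$ on $[j,j+1]$ with mass at most $\bar N$. Put $N=\sum_jN_j$. Both sets are convex, compact and metrizable.

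The proof of Theorem 3.2(i) applies unchanged to the flow $\int\pi_1(z,p)\,\mathsf p_t(dp)$. Thus each point of $\mathcal Y\times\mathcal N$ determines $V_t$, $b_t$ and $\nu_t$. Let $\hat p_t$ be the least $p\in[\underline p,\infty]$ with $\langle\nu_t,e(\cdot,p)\rangle\le E_t$. We map this point to the set of pairs consisting of the Dirac kernel at $\hat p$ and a family $(N_j')\in\mathcal N$ in which each $N_j'$ maximizes $\int(V_t-c_e)\,N_j'(dt)$. This set is nonempty and convex.

*Step 2: the graph is closed.* Let $(\mathsf p^n,N^n)\to(\mathsf p,N)$ and $t_n\to t$. Along each continuous path, discounted cumulative profits from date $t_n$ converge uniformly in the stopping date. Hence $u^n(t_n,z)\to u(t,z)$. By monotonicity in $z$, $u^n\to u$ locally uniformly, and so $V^n\to V$ locally uniformly.

We show that $\tau^n_{t_n}\to\tau_t$ in $\mathbb P_z$-probability for $z\ne b_t$. Locally uniform convergence gives $\liminf\tau_{t_n}^n\ge\tau_t$. If $z>b_t$, then (B.1) with $z'\in(b_t,z)$ shows that $\tau^n_{t_n}\to0$ in probability.

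Let $z<b_t$. For a Brownian motion $W$, a bounded deterministic function $g$ and $0<s_1<s_2$, the variable $\sup_{[s_1,s_2]}(W-g)$ is the sum of $W_{s_1}$ and an independent variable. It therefore has no atoms. By Girsanov's theorem, almost surely $\max_{[s_1,s_2]}(Z_s-b_{t+s})\neq0$ for all rational $0<s_1<s_2$. Hence the times $\inf\{s:Z_s\ge b_{t+s}+1/j\}$ decrease to $\tau_t$. Applying the strong Markov property and the previous case at these times proves the convergence.

Since $\xi$ and $\nu_{0-}$ are atomless, (2.2) now gives $\nu^n_t\to\nu_t$ weakly, except at the countably many dates at which a positive mass of firms enters, invests or exits. As $Y_t>0$, the map $p\mapsto\langle\nu_t,e(\cdot,p)\rangle$ is strictly decreasing. So $\hat p^n_t\to\hat p_t$ for almost every $t$, and the graph is closed.

*Step 3: the fixed point.* The theorem of Glicksberg (1952) yields a fixed point. There the permit market clears at the price $\hat p$, and $V_t\ge c_e$ holds $N$-almost everywhere. Lemma C.1 gives $|N_j|\le CE_0$, with $C$ independent of $\bar N$. If $\bar N>CE_0$, the mass constraints are slack, so optimality of each $N_j$ forces $V_t\le c_e$ for all $t$. ∎

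### C.4. Proofs of Proposition 4.3 and Corollary 4.5

*Proof of Proposition 4.3.* In a balanced equilibrium, the entry condition gives $p\ge p^*$. So the cap binds, $p<\infty$, and $\nu:=\nu_{0-}\ne0$. With $P_s$ the semigroup killed outside $(0,b(p))$, equation (2.2) reads
$$
\nu=e^{(\gamma-\eta)t}\nu P_t+n\int_0^te^{(\gamma-\eta)s}\,\xi P_s\,ds.
$$
Testing against the principal eigenfunction $\varphi$ on $(0,b(p))$ gives
$$
(\Gamma(p)-\gamma)\langle\nu,\varphi\rangle=n\langle\xi,\varphi\rangle .
$$

If $n>0$, then $p=p^*$, and $\langle\xi,\varphi\rangle>0$ because $V(p^*)>V(\infty)$. Hence $\gamma<\gamma_*$, and letting $t\to\infty$ gives $\nu=n\int_0^\infty e^{(\gamma-\eta)s}\xi P_s\,ds$.

If $n=0$, then $\gamma=\Gamma(p)\in[\gamma_*,\gamma^*)$, and $\nu$ is a multiple of $\varphi m\,dz$ by (F2).

In both cases market clearing fixes the scale. Conversely, these formulas define balanced equilibria. ∎

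*Proof of Corollary 4.5.* If the cap vanishes at some date, then the price is infinite there and (4.2) fails. Otherwise, by Theorem 4.4(i), the price is bounded if and only if $\Lambda$ is bounded. Condition (4.2) clearly implies this.

Conversely, let $\Lambda\le\bar\Lambda$ and $\Omega_t=w_0+\int_0^tw$. Then $\Omega'\ge\Omega/\bar\Lambda$ almost everywhere, and $\Omega_s\ge e^{-k}w_s$ by (C.2). So
$$
w_t\ge\Omega_t/\bar\Lambda\ge c\,e^{(t-s)/\bar\Lambda}\,w_s,
$$
which gives (4.2).

For exponential caps, claims 2 and 3 follow by computing $\Lambda_t$ and applying Theorem 4.4(ii). It remains to prove the inequalities in claim 1.

Suppose that $p_t\ge p'>p_\gamma$ for all large $t$. Then entry stops and $b_t\le b(p')$, so $|\nu_t|=O(e^{-\Gamma(p')t})$ with $\Gamma(p')>\gamma$. This contradicts $E_t\le CY_t$.

Suppose that $p_t\le p'<p_\gamma$ for all large $t$. The entry condition gives $p'\ge p^*$, so $\Gamma(p')<\Gamma(p_\gamma)=\gamma$. By (C.1), $|\nu_t|\ge ce^{-\Gamma(p')t}$. Lemma C.3 then forces $p_t\to\infty$, a contradiction. ∎

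## Appendix D. On the Assumptions for the Case Study

For $z>0$,
$$
\frac{\pi_1}{\pi_2}=\frac{1-\mathsf t_1}{1-\mathsf t_2}\Big(\frac{r_2}{r_1+p\ell Az}\Big)^a .
$$
This ratio is nonincreasing in $z$. It is smaller than one because $\underline p>0$ or $\mathsf t_1>\mathsf t_2$. Hence $\pi_2-\pi_1$ increases strictly from zero to infinity, which gives Assumption 3.1.

Next, $x\le\theta\min\big(Az/r_1,\,1/(p\ell)\big)$, and $px\to\theta/\ell$ locally uniformly in $z>0$. Moreover, $\pi_1$ is a constant multiple of $e^\theta$. This gives Assumption 4.1(ii), with $\bar\pi=(1-\mathsf t_1)(1-\theta)(\theta/\ell)^a$. Assumption A.1(i)–(ii) follows from the same bounds and the polynomial growth of $\pi_2$. The uniform entry law and the stationary distribution of Dammann and Ferrari satisfy Assumption A.1(iii). ∎
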